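# The Price of Trees in Finitely Adaptive Regression with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely adaptive regression divides the missingness patterns into $Q$ cells and fits one linear model per cell. In practice, the cells are the leaves of a greedily grown tree. We ask how many leaves are needed to come within $\varepsilon$ of the best partition of any shape, for $d$ well-conditioned features missing completely at random. When data sources fail independently, the answer is $Q^{\Theta(1/\varepsilon)}$, and greedy splitting attains it in every dimension. When patterns have an arbitrary distribution, greedy splitting can need $2^{\Omega(d)}$ leaves to match two cells. For fixed $\varepsilon$, the worst-case answer for the best tree is then $\exp\tilde\Theta(\sqrt{d\log Q})$, and a randomized splitting rule attains it. The matching lower bound builds on the Forrelation problem from quantum query complexity.

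## 1 Introduction

The best linear predictor of an outcome changes with the set of features that are available. With $d$ features, there can be $2^d$ such predictors, far too many to fit separately. A natural compromise is to let several missingness patterns share one model.

Bertsimas, Delarue and Pauphilet (2024) call this compromise *finitely adaptive regression*. They group patterns by greedily splitting on whether a feature is missing, and they leave open whether optimizing the partition exactly would be worthwhile. Their heuristic can lose accuracy in two ways: greedy splitting may miss the best tree, and the best partition may look nothing like a tree. We are not aware of an earlier bound on either loss.

Theory for prediction with missing data has mostly addressed one model per pattern (Le Morvan et al., 2020; Ayme et al., 2022) or one model for all patterns (Ayme et al., 2024). Ma, Wang and Samworth (2025) assume that a good partition exists and exploit it with neural networks. In optimization, finite adaptability goes back to Bertsimas and Caramanis (2010). Guarantees such as those of Kurtz (2024) compare the best $Q$ policies with full adaptivity, without restricting the shape of the cells. Stratigakos and Andrianesis (2025) evaluate trees over missingness patterns numerically.

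The closest result we know concerns classification. For monotone Boolean targets and uniform inputs, Blanc, Lange and Tan (2020) show that a greedy tree with $Q^{O(\log Q/\varepsilon^2)}$ leaves competes with the best *tree* with $Q$ leaves, and that a superpolynomial size is necessary. Comparing trees with unrestricted partitions also echoes the price of explainability in clustering (Dasgupta et al., 2020).

In this paper, we determine the worst-case size of both losses (Table 1). We first treat features that come from independently failing sources (Section 2). Here greedy splitting competes with *every* partition at polynomial cost, and no tree achieves a better order of exponent. We then allow any distribution of patterns (Section 3). Partitions, optimal trees and greedy trees now separate: matching two cells can take $\exp\tilde\Theta(\sqrt d)$ leaves for the best tree and $2^{\Theta(d)}$ for the greedy one.

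| Missingness mechanism | Best tree | Greedy tree |
|---|---|---|
| Completely at random, independent sources | $Q^{\Theta(1/\varepsilon)}$ | $Q^{\Theta(1/\varepsilon)}$ |
| Completely at random, any distribution | $\exp\tilde\Theta(\sqrt{d\log Q})$ | $2^{\Theta(d)}$ |
| Not at random | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |

*Table 1. Worst-case number of leaves needed to come within $\varepsilon$ of the best $Q$-cell partition, for a fixed condition number $\kappa\ge3$ and $d$ large relative to $\log Q$. In the last two rows, $\varepsilon$ is a small constant. The notation $\tilde\Theta$ hides powers of $\log d$.*

## 2 Finite Adaptability with Independent Sources

In this section, we set up the problem and then analyze greedy splitting, first on the population and then on a sample. Proofs are in the appendix. Throughout, $C$ denotes a universal constant whose value may change, and $d,Q\ge2$.

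### 2.1 Model setup

Let $X\in\mathbb R^d$ be the features and $Y$ the target. Let $S\in\{0,1\}^d$ indicate which features are **observed**. Weights $w$ produce the prediction $(S\circ w)^\top X$, where $\circ$ is the entrywise product. An intercept is a constant feature that is never missing. Write $\Sigma=\mathbb E[XX^\top]$ and $c=\mathbb E[XY]$.

**Assumption 2.1.** The pattern $S$ is independent of $(X,Y)$. Moreover, $\mathbb E[Y^2]\le1$ and $\kappa^{-1}\mathbb I\preceq\Sigma\preceq\mathbb I$.

The two upper bounds only fix the scale, so $\kappa$ is a condition number. We do not assume that $Y$ is linear in $X$.

We describe a partition by the label $Z=Z(S)$ of the cell containing $S$. Its risk is

$$R(Z)=\min_{w(\cdot)}\ \mathbb E\Big[\big(Y-(S\circ w(Z))^\top X\big)^2\Big].$$

Let $R_Q$ be the minimum of $R(Z)$ over all partitions with at most $Q$ cells. In particular, $R_1$ is the risk of the best *static* model.

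A *tree* $T$ is a partition obtained by recursively splitting on single coordinates of $S$, which we also call *reading* them. Repeated reads along a path are ignored. We write $L(T)$ for the number of leaves. *Greedy splitting* (Bertsimas et al., 2024, Algorithm 1) divides each cell along the coordinate that gives the lowest risk after both children are refitted.

### 2.2 A dimension-free guarantee for greedy splitting

**Assumption 2.2.** The features are divided into groups, called sources. Each source is observed or missing as a whole, independently of the other sources.

This covers features that go missing independently at arbitrary rates. Feature *values* may be correlated across sources.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the greedy tree $T_t$ of depth $t\ge1$ satisfies, for every $Q$,*

$$R(T_t)\le R_Q+\frac{256\,\kappa^4\log Q}{t}.$$

Intuitively, a cell label carries at most $\log Q$ nats of information. This is too little to exploit many sources with small weights. If a partition improves substantially on the static model, then one of the few sources with a large weight must offer a good split.

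For fixed $\kappa$, it follows that $Q^{O(1/\varepsilon)}$ leaves suffice. Optimizing the tree exactly cannot improve the order of this exponent.

**Theorem 2.2.** *Let $\varepsilon\le1/300$ and $d\ge\varepsilon^{-1}\log_2Q$. There is a Gaussian instance satisfying Assumptions 2.1 and 2.2 with $\kappa=3$ in which every tree with $R(T)\le R_Q+\varepsilon$ has $L(T)\ge Q^{1/(C\varepsilon)}$.*

### 2.3 Finite-sample generalization bound

The guarantee persists when splits and weights are chosen from data.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that $Y^2+\sum_jX_j^2\le B^2$. Run greedy splitting to depth $t\ge1$ on $n$ i.i.d. samples, restricting weights to the Euclidean ball of radius $2\kappa$. With probability at least $1-\delta$, the risk of the fitted predictor is, for every $Q$, at most*

$$R_Q+\frac{256\,\kappa^4\log Q}{t}+C\,2^t\kappa^2B^2\sqrt{\frac{t\log(3d)+\log(1/\delta)}{n}}.$$

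For fixed $\kappa$ and $\varepsilon$, one can therefore match the optimal partition with samples and time polynomial in $Q$, $d$ and $B$. No lower bound on the observation rates is needed.

## 3 Extension to Dependent Missingness Patterns

We now drop Assumption 2.2. We first give two lower bounds, then a splitting rule that nearly attains the second.

### 3.1 Limits of greedy splitting and of trees

**Theorem 3.1.** *There is a universal $c_0>0$ such that, for all large $d$, each of the following holds on some Gaussian instance satisfying Assumption 2.1 with $\kappa=3$.*

*(a) Whatever its stopping rule, greedy splitting needs $2^{c_0d}$ leaves to come within $10^{-4}$ of a certain two-cell partition. A tree of depth two does at least as well as that partition.*

*(b) Given $2\le Q\le2^{c_0d}$, every tree with $R(T)\le R_Q+10^{-4}$ satisfies*

$$\log L(T)\ge c_0\sqrt{\frac{d\log Q}{\log d}}.$$

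Part (a) hides a parity behind slightly more attractive splits, a familiar way to mislead greedy trees (see, e.g., Wang et al., 2026).

In part (b), the right model depends on the sign of the correlation between one half of the pattern and the Hadamard transform of the other half. This is a version of Forrelation (Aaronson, 2010). Aaronson and Ambainis (2015) show that detecting such a correlation takes $\tilde\Omega(\sqrt d)$ reads, and we use their Gaussian martingale viewpoint. We must also show that a tree cannot recover the gain with other weights, without learning the sign.

### 3.2 A randomized splitting rule

The risk of a fixed model is quadratic in $S$, and a bounded quadratic can be estimated with $O(\sqrt d)$ reads (Aaronson and Ambainis, 2015). Even if the $Q$ optimal models were known and had bounded weights, testing them in turn would cost $O(Q\sqrt d)$ reads. Algorithm 1 replaces the factor $Q$ by $\sqrt{\log Q}$, up to logarithms in $d$, and does not need to know these models.

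> **Algorithm 1: One round of randomized splitting in a cell**
>
> **Input:** a budget $t\in\{2,\dots,d\}$. Set $q=\lceil\log_2t\rceil+2$.
>
> 1. Fit the best static weights $w$ in the cell. Set $p_j=\min\{1,\ t(w_j^2+1/d)\}$.
> 2. Draw vectors $w^{(1)},\dots,w^{(2q)}$ with mutually independent entries. Entry $j$ equals $w_j/p_j$ with probability $p_j$, and $0$ otherwise. Split on every coordinate in their supports. The vectors $v^{(a)}=c-\Sigma(S\circ w^{(a)})$ are now constant on each subcell.
> 3. In each subcell, draw $\nu$ uniformly from $\{0,\dots,t-1\}$. Split on $\nu$ coordinates, drawn independently with probabilities proportional to $(v_i^{(1)})^2+1/t$.

Step 2 estimates the correlation between each feature and the current residual. Step 3 checks whether the promising features are available.

**Theorem 3.2.** *Under Assumption 2.1, let $T_r$ be the tree obtained from $r$ rounds of Algorithm 1, each applied to all current leaves. For every $Q$,*

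$$\mathbb E[R(T_r)]\le R_Q+e^{-r/(32\kappa)}+C\kappa\,\frac{d\log Q}{t^2}.$$

*Moreover, for every $\varepsilon\in(0,1)$, there is a tree with $R(T)\le R_Q+\varepsilon$ and*

$$\log L(T)\le C\kappa^{5/2}\varepsilon^{-3/2}\log(4/\varepsilon)\,\sqrt{d\log Q}\,\log^2d.$$

This tree is obtained by pruning $T_r$, unless the full tree already meets the bound. For fixed $\kappa$ and $\varepsilon$, the bound on $\log L(T)$ matches Theorem 3.1(b) up to powers of $\log d$.

### 3.3 Role of the assumptions

Two examples show that both the missingness and the conditioning hypotheses of Assumption 2.1 are needed. In each, $X_1$ is always observed, and the other features are missing independently with probability $1/2$.

**Missingness not at random.** Let $X_1=1$, let the other features be independent standard normals, and let $Y=\prod_{j\ge2}(2S_j-1)$. Then $R_2=0$. A leaf that leaves some $S_j$ with $j\ge2$ unread has risk $1$, so $R(T)\ge1-2^{1-d}L(T)$.

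**Unbounded condition number.** Let $Y,X_1,\xi_2,\dots,\xi_d$ be independent standard normals. Set $X_j=\lambda X_1+Y/\sqrt d+\xi_j$ for $j\ge2$. A cell in which the number $k$ of observed features $j\ge2$ is fixed achieves risk $d/(d+k)$. Hence $R_d\le2/3+o(1)$.

In a leaf of a tree, each unread feature $j\ge2$ contributes at least $\lambda^2w_j^2/4$ to the risk. As $\lambda\to\infty$, its weight vanishes, and the leaf risk tends to at least $1-\text{depth}/d$. In this limit $R(T)\ge1-\log_2L(T)/d$, so matching $d$ cells takes $2^{\Omega(d)}$ leaves.

## 4 Conclusion

The value of optimizing a partition of missingness patterns depends on how features go missing together. With independent sources, a greedy tree of polynomially larger size recovers the benefit up to any fixed error. With dependent patterns, greedy splitting can fail exponentially, and randomized splitting achieves nearly the best worst-case exponent available to trees.

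These results are theoretical. We have not optimized the constants or the powers of $\kappa$, and Algorithm 1 is analyzed at the population level only. The logarithmic gap between Theorems 3.1(b) and 3.2 remains open.

## Appendix A: Proof of Theorems 2.1 and 2.3

We write $|\cdot|$ for the Euclidean norm. For random vectors, $\langle U,V\rangle=\mathbb E[U^\top V]$ and $\|U\|^2=\langle U,U\rangle$. Let $\ell(a)=\mathbb E[(Y-a^\top X)^2]$ for $a\in\mathbb R^d$, and let $\mathrm{MI}$ denote mutual information.

We allow a label $Z$ to depend also on auxiliary randomness that is independent of the data. Let $V_Z$ be the space of random vectors $S\circ w(Z)$, so that $R(Z)=\min_{U\in V_Z}\mathbb E\,\ell(U)$. The orthogonal projection onto $V_Z$ is

$$(P_Zv)_i=S_i\,\mathbb E[v_i\mid Z,S_i=1].$$

Both assumptions are preserved by conditioning on a leaf of a tree.

**Lemma A.1.** *Under Assumption 2.1, let $U\in V_Z$ and $v=c-\Sigma U$. Then*

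$$\|P_Zv\|^2\le\mathbb E\,\ell(U)-R(Z)\le\kappa\|P_Zv\|^2.$$

*If $U=S\circ w$ is an optimal static model, then $\|U\|^2\le\kappa$ and $\|v\|^2\le R_1\le1$.*

*Proof.* For $D\in V_Z$,

$$\mathbb E\,\ell(U)-\mathbb E\,\ell(U+D)=2\langle D,P_Zv\rangle-\langle D,\Sigma D\rangle.$$

Bounding $\Sigma$ on either side and maximizing over $D$ gives the first claim.

For the second, $U^\top X$ is an orthogonal projection of $Y$, so $\kappa^{-1}\|U\|^2\le\mathbb E[Y^2]\le1$. Also, $c-\Sigma a=\mathbb E[X(Y-a^\top X)]$ has squared norm at most $\ell(a)$, by Cauchy–Schwarz and $\Sigma\preceq\mathbb I$. Finally, $R_1\le\ell(0)\le1$. ∎

**Lemma A.2.** *Under Assumptions 2.1 and 2.2, let $\gamma$ be the largest reduction in risk obtainable by one split. Then $R_1-R_Q\le16\kappa^2\sqrt{\gamma\log Q}$. Moreover, some optimal static weights satisfy $|w|\le2\kappa$.*

*Proof.* In this proof, subscripts index sources, so $w_j$ is a subvector and $\Sigma_{ij}$ a block. Let $\pi_j=\mathbb P(S_j=1)$, and discard sources with $\pi_j=0$. Let $U=S\circ w$ be an optimal static model and $v=c-\Sigma U$.

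Optimality gives $\mathbb E[v_i\mid S_i=1]=0$. By independence,

$$S_iv_i=-S_i\sum_{j\ne i}\Sigma_{ij}w_j(S_j-\pi_j),\qquad \mathbb E[v_i]=(1-\pi_i)\Sigma_{ii}w_i .$$

The second identity gives $w_i=\mathbb E[U_i]+\Sigma_{ii}^{-1}\mathbb E[v_i]$. Hence $|w|\le\sqrt\kappa+\kappa\le2\kappa$.

The first identity says that $S\circ v=\sum_jG_j$, where block $i\ne j$ of $G_j$ is $-S_i\Sigma_{ij}w_j(S_j-\pi_j)$ and block $j$ is zero. The $G_j$ are orthogonal by independence. Since $G_j\in V_{S_j}$ and $\langle v,G_j\rangle=\|G_j\|^2$, Lemma A.1 gives

$$\|G_j\|^2\le\|P_{S_j}v\|^2\le\gamma.$$

Fix $\theta>0$. Call $j$ *heavy* if $|w_j|>\theta$ and *light* otherwise. There are at most $4\kappa^2/\theta^2$ heavy sources, so

$$\Big\|\sum_{j\text{ heavy}}G_j\Big\|\le2\kappa\sqrt\gamma/\theta.$$

Now let $Z$ take at most $Q$ values, and let $D\in V_Z$. For a set $\Gamma$ of sources and $j\notin\Gamma$, put $\delta_j=\mathbb E[S_j\mid Z,S_\Gamma]-\pi_j$. As in the entropic proof of Chang's inequality (Impagliazzo, Moore and Russell, 2014), Pinsker's inequality and independence give

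$$2\sum_{j\notin\Gamma}\mathbb E[\delta_j^2]\le\sum_{j\notin\Gamma}\mathrm{MI}(S_j;Z,S_\Gamma)\le\mathrm{MI}(S_{\Gamma^c};Z\mid S_\Gamma)\le\log Q.$$

Choose $\Gamma$ uniformly at random. A pair $i\ne j$ has $i\in\Gamma$ and $j\notin\Gamma$ with probability $1/4$. For $i\in\Gamma$, the block $D_i$ is a function of $(Z,S_\Gamma)$. Therefore

$$\Big\langle D,\sum_{j\text{ light}}G_j\Big\rangle=-4\,\mathbb E_\Gamma\sum_{i\in\Gamma}\ \sum_{j\notin\Gamma,\ j\text{ light}}\mathbb E\big[D_i^\top\Sigma_{ij}w_j\delta_j\big].$$

Submatrices of $\Sigma$ have operator norm at most $1$, so the right-hand side is at most

$$4\theta\sqrt{\tfrac12\log Q}\ \mathbb E_\Gamma\|D_\Gamma\|\le2\theta\sqrt{\log Q}\,\|D\|.$$

Thus $\|P_Zv\|\le2\kappa\sqrt\gamma/\theta+2\theta\sqrt{\log Q}$. Optimizing over $\theta$ gives $\|P_Zv\|^2\le16\kappa\sqrt{\gamma\log Q}$, and Lemma A.1 concludes. ∎

*Proof of Theorem 2.1.* Let $A=256\kappa^4\log Q$ and $\Delta_t=R(T_t)-R_Q$. Let $Z$ be an optimal partition. Apply Lemma A.2 in each leaf of $T_t$, and average using Jensen's inequality:

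$$\Delta_t\le R(T_t)-R(T_t,Z)\le\sqrt{A(\Delta_t-\Delta_{t+1})}.$$

Hence $\Delta_{t+1}\le\phi(\Delta_t)$, where $\phi(x)=x-x_+^2/A$. This function is nondecreasing and $1$-Lipschitz on $(-\infty,1]$. The positive sequence $a_0=1$, $a_{t+1}=\phi(a_t)$ satisfies $1/a_{t+1}\ge1/a_t+1/A$. Thus $\Delta_t\le a_t\le A/t$. ∎

*Proof of Theorem 2.3.* Consider the loss $\mathbf 1\{S\in\mathcal C\}(Y-(S\circ w)^\top X)^2$. Let $\omega$ be the largest absolute difference between its empirical and population means, over $|w|\le2\kappa$ and the at most $(2d+1)^t$ cells $\mathcal C$ that fix at most $t$ coordinates.

This loss is a quadratic form in $(1,-w)$ whose matrix has Frobenius norm at most $B^2$. The Frobenius error of the empirical mean matrix has expectation at most $B^2/\sqrt n$ and bounded differences $2B^2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,

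$$\omega\le C\kappa^2B^2\sqrt{\frac{t\log(3d)+\log(1/\delta)}n}.$$

By Lemma A.2, the ball contains a population optimum for every cell. Each empirical split is therefore within $4\omega$ of the best split, and $\Delta_{s+1}\le\phi(\Delta_s)+2^{s+2}\omega$. The properties of $\phi$ give $\Delta_t\le A/t+2^{t+2}\omega$. Using empirical weights in the leaves costs at most $2^{t+1}\omega$ more. ∎

## Appendix B: Proof of Theorem 3.2

The argument combines three known devices: Maurey's random sparsification (Pisier, 1981), conditioning on random coordinates (Montanari, 2008; Raghavendra and Tan, 2012), and comparison with a posterior sample (Russo and Van Roy, 2016).

**Lemma B.1.** *Under Assumption 2.1, let $T$ result from one round of Algorithm 1, and put $\eta=\sqrt{d\log Q}/t$. Then*

$$R_1-R_Q\le32\kappa\big(R_1-\mathbb E[R(T)]\big)+C\kappa\eta^2.$$

*Proof.* Let $v=c-\Sigma(S\circ w)$, and let $Z$ be an optimal partition. Let $H$ record the random draws and the values read along the path of $S$. Given $H$, the pattern follows its conditional distribution on the leaf, so $R(H)=\mathbb E[R(T)]$. By Lemma A.1, it suffices to prove

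$$\|P_Zv\|\le4\|P_Hv\|+C\eta.\tag{1}$$

*Step 1: sampling error.* If $p_j=1$, then $w_j^{(a)}=w_j$. Otherwise, $w_j^{(a)}$ has mean $w_j$, variance at most $w_j^2/p_j\le1/t$, and range of length $|w_j|/p_j\le\sqrt d/t$.

Given $S$, the errors $\xi^{(a)}=v^{(a)}-v$ are therefore independent and centered. Since $\Sigma\preceq\mathbb I$, they have two properties:

- Each coordinate of $\xi^{(a)}$ has variance at most $1/t$.
- For $|b|\le1$, the variable $b^\top\xi^{(a)}$ is sub-Gaussian with variance proxy $d/t^2$, by Hoeffding's lemma.

Write $\hat v=v^{(1)}$ and $\xi=\xi^{(1)}$.

*Step 2: large coordinates.* Let $\tau=8/\sqrt t$. Let $v^\flat$ be $v$ clipped entrywise to $[-\tau,\tau]$, and let $v^\sharp=v-v^\flat$.

Let $m_i$ be the $q$-th smallest of $\xi_i^{(1)},\dots,\xi_i^{(2q)}$. If $|m_i|>x$, at least $q$ of these errors exceed $x$ in absolute value. Chebyshev's inequality gives $\mathbb P(|m_i|>x)\le4^q(tx^2)^{-q}$. Integrating, $\mathbb E|m_i|^q\le2(2/\sqrt t)^q$.

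The vector $v+m$ is a function of $H$. Hence

$$\psi:=S\circ v-P_Hv=P_Hm-S\circ m.$$

By the Jensen and Minkowski inequalities, $\mathbb E|\psi_i|^q\le2(\tau/2)^q$. It follows that

$$\sum_i\mathbb E(|\psi_i|-\tau)_+^2\le\sum_i\tau^{2-q}\,\mathbb E|\psi_i|^q\le2^{1-q}d\tau^2\le32d/t^2.$$

Since $S_i|v_i^\sharp|\le|(P_Hv)_i|+(|\psi_i|-\tau)_+$, we obtain

$$\|S\circ v^\sharp\|\le\|P_Hv\|+C\eta.\tag{2}$$

*Step 3: remaining information.* Let $\iota_i$ be the mutual information of $Z$ and $S_i$ under their conditional distribution given the realized $H$. Put $a_i=\hat v_i^2+1/t$.

Condition on the outcome of step 2 of the algorithm. Then $\mathbb E[\sum_ia_i\iota_i]/\sum_ia_i$ is the information about $Z$ that one further read in step 3 would supply. By the chain rule, $t$ successive reads supply at most $\log Q$ in total. Since $\nu$ is uniform, this ratio is at most $(\log Q)/t$.

Now remove the conditioning. As $\mathbb E\sum_ia_i\le\|v\|^2+2d/t\le3d/t$,

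$$\mathbb E\sum_i(\hat v_i^2+1/t)\,\iota_i\le3\eta^2.\tag{3}$$

*Step 4: a posterior sample.* Write $D=P_Zv^\flat=S\circ u_Z$, with deterministic vectors $u_1,\dots,u_Q\in[-\tau,\tau]^d$. Given $H$, draw $Z'$ from the conditional distribution of $Z$, independently of $S$. Set $D'=S\circ u_{Z'}$.

For two distributions $\mu,\mu'$ and any function $f$,

$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\sqrt{\mathrm{KL}(\mu\|\mu')}\,\Big(\sqrt{\mathbb E_\mu f^2}+\sqrt{\mathbb E_{\mu'}f^2}\Big).$$

This follows from Cauchy–Schwarz and $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$.

Apply it, given $H$, to the distributions of $(S_i,Z)$ and $(S_i,Z')$, whose divergence is $\iota_i$. First take $f(s,z)=su_{z,i}^2$, for which $f^2\le\tau^2f$. Then take $f(s,z)=\hat v_isu_{z,i}$. Summing over $i$, averaging over $H$, and using Cauchy–Schwarz with (3), we get

$$\big|\|D\|^2-\|D'\|^2\big|\le14\eta\,(\|D\|+\|D'\|),\qquad\langle D-D',\hat v\rangle\le2\eta\,(\|D\|+\|D'\|).\tag{4}$$

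In particular, $\|D'\|\le\|D\|+14\eta$.

*Step 5: conclusion.* Since $D$ is a function of $S$, we have $\langle D,\xi\rangle=0$. Therefore

$$\|D\|^2=\langle D,v^\flat\rangle=\langle D-D',\hat v\rangle+\langle D',\xi\rangle+\langle D',v\rangle-\langle D,v^\sharp\rangle.$$

The first term is bounded in (4), and the last contributes at most $\|D\|\,\|S\circ v^\sharp\|$.

Given $S$, the vector $D'$ is a multiple of one of $Q$ fixed unit vectors $b_z$. The sub-Gaussian maximal inequality gives

$$\langle D',\xi\rangle\le\|D'\|\,\big(\mathbb E\max_z(b_z^\top\xi)^2\big)^{1/2}\le C\eta\|D'\|.$$

Also, $\mathbb E[D'\mid H,S]=S\circ\mathbb E[u_Z\mid H]$ belongs to $V_H$. Hence $\langle D',v\rangle\le\|D'\|\,\|P_Hv\|$.

Either $\|D\|\le14\eta$, or $\|D'\|\le2\|D\|$ and we may divide by $\|D\|$. In both cases,

$$\|D\|\le2\|P_Hv\|+\|S\circ v^\sharp\|+C\eta.$$

Together with $\|P_Zv\|\le\|D\|+\|S\circ v^\sharp\|$ and (2), this proves (1). ∎

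*Proof of Theorem 3.2.* Let $\Delta_r=\mathbb E[R(T_r)]-R_Q$. Applying Lemma B.1 in every leaf and averaging gives

$$\Delta_r\le32\kappa(\Delta_r-\Delta_{r+1})+C\kappa\eta^2.$$

Since $\Delta_0\le1$, the first claim follows by induction.

For the second, take $r=\lceil32\kappa\log(4/\varepsilon)\rceil$ and $t=\lceil C\sqrt{\kappa d\log Q/\varepsilon}\,\rceil$, with $C$ large. If $t>d$, the full tree meets the bound. Otherwise, $\Delta_r\le\varepsilon/2$.

We count the features that are read *and found observed* along the path of $S$. By Lemma A.1, one round in any cell finds on average at most

$$2q\sum_jp_j\,\mathbb P(S_j=1)+t\le2qt(\kappa+1)+t$$

such features, where probabilities are conditional on the cell. The expected total is thus at most $W=Cr\kappa t\log d$.

Cut each path once it has found $W_0=\lceil2W/\varepsilon\rceil$ observed features. By Markov's inequality, this happens with probability at most $\varepsilon/2$. Every cell has conditional risk at most $1$, so the expected risk grows by at most $\varepsilon/2$. Some realization therefore has risk at most $R_Q+\varepsilon$.

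Distinct leaves have distinct sets of features found observed. Hence $L(T)\le(d+1)^{W_0}$, which is the stated bound. ∎

## Appendix C: Proof of Theorems 2.2 and 3.1

### C.1 A family of instances

Let $O\in\mathbb R^{d_2\times d_1}$ have orthonormal rows. Define

$$\Sigma=\frac13\begin{pmatrix}2\mathbb I&O^\top\\O&2\mathbb I\end{pmatrix},\qquad w^0=\frac1{\sqrt{d_1}}\binom{\mathbf 1}{0},\qquad c=\Sigma w^0-\frac1{6\sqrt{d_1}}\binom0{O\mathbf 1}.$$

Take $X\sim\mathcal N(0,\Sigma)$ and $Y=X^\top\Sigma^{-1}c$. Then $\kappa=3$ and $\mathbb E[Y^2]\le2/3+3/36=3/4$.

Encode the pattern by signs, writing $2S-\mathbf 1=(x,y)$ with $x\in\{\pm1\}^{d_1}$ and $y\in\{\pm1\}^{d_2}$. For $v=c-\Sigma(S\circ w^0)$, the first block of $S\circ v$ vanishes. Entry $i$ of the second block is $-\mathbf 1\{y_i=1\}(Ox)_i/(6\sqrt{d_1})$. Define

$$\Phi(Z)=\frac1{d_1}\sum_{i=1}^{d_2}\mathbb E\Big[\mathbf 1\{y_i=1\}\ \mathbb E[(Ox)_i\mid Z,y_i]^2\Big].$$

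For every partition $Z$, Lemma A.1 gives

$$\frac{\Phi(Z)}{36}\le\mathbb E\,\ell(S\circ w^0)-R(Z)\le\frac{\Phi(Z)}{12}.\tag{5}$$

In particular, $R(T)-R(Z)\ge(\Phi(Z)-3\Phi(T))/36$. To reach a prescribed dimension, we add independent standard normal features that are never missing. These change no risk, and neither would an intercept.

### C.2 Independent patterns

*Proof of Theorem 2.2.* Let $k=\lfloor\log_2Q\rfloor$ and $b=\lfloor1/(300\varepsilon)\rfloor$. Take $d_1=kb$ and $d_2=k$. The rows of $O$ are the indicators of $k$ disjoint blocks of size $b$, divided by $\sqrt b$. Let $x$ be uniform and $y=\mathbf 1$.

Let $Z$ record which of the $k$ entries of $Ox$ are nonnegative. Each entry has variance $1$ and fourth moment at most $3$. Hölder's inequality gives $(\mathbb E|(Ox)_i|)^2\ge1/3$, so $\Phi(Z)\ge1/(3b)$.

For a tree, $\mathbb E[Ox\mid T]$ is a stopped martingale. Each read of $x$ contributes an increment of squared norm $1/b$. The expected number of these reads is the entropy of the leaf in bits, which is at most $\log_2L(T)$. Thus $\Phi(T)\le\log_2L(T)/(kb^2)$.

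If $\log_2L(T)\le kb/18$, then $R(T)-R_Q\ge1/(216b)>\varepsilon$. ∎

### C.3 Dependent patterns

Let $N$ be a power of two, and let $F$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. A *Forrelation block* is generated by drawing a uniform sign $\zeta$, then

$$z=(g,h)\sim\mathcal N\big(0,\ \mathbb I+\tfrac\zeta2J\big),\qquad J=\begin{pmatrix}0&F^\top\\F&0\end{pmatrix},$$

and setting $(x,y)=\operatorname{sign}(z)$. Given $\zeta$, each of $x$ and $y$ is uniform. Sheppard's formula gives $\mathbb E[x_jy_i\mid\zeta]=\frac{2\zeta}\pi\arcsin(F_{ij}/2)$, so

$$\mathbb E\big[\mathbf 1\{y_i=1\}\,\zeta\,(Fx)_i\big]=\frac1\pi\sum_jF_{ij}\arcsin(F_{ij}/2)\ge\frac1{2\pi}.\tag{6}$$

**Lemma C.1.** *Let $N\to\infty$. Suppose a randomized procedure adaptively reads $o(\sqrt{N/\log N})$ signs of a block in expectation. Let $H$ record its random seed and the values read. Then*

$$\max_i\ \mathbb E\big[\mathbb E[(Fx)_i\mid H,y_i]^2\big]\to0.$$

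*Proof.* Fix $i$. Since $\mathbb E(Fx)_i^4\le3$, it suffices to show that the conditional expectation tends to zero in $L^1$.

By Markov's inequality, there is $t=o(\sqrt{N/\log N})$ such that the procedure makes fewer than $t$ reads with probability $1-o(1)$. Truncating it there changes the $L^1$ norm by $o(1)$. Revealing more can only increase that norm. We may therefore assume that it reads exactly $t$ distinct real coordinates of $z$, starting with $h_i$. The bounds below are uniform, so we also fix the seed.

*Conditional distributions.* Suppose a set $\mathcal A$ of at most $t$ coordinates has been read. Let $\alpha$ be supported on $\mathcal A$, with

$$\alpha_{\mathcal A}=\big(\mathbb I+\tfrac\zeta2J_{\mathcal A\mathcal A}\big)^{-1}z_{\mathcal A},\qquad\text{and put}\qquad\mu=\tfrac\zeta2J\alpha.$$

The choice of $\mathcal A$ depends only on the values read, so ordinary Gaussian conditioning applies. Given $\zeta$ and these values, an unread coordinate $a$ has distribution $\mathcal N(\mu_a,1-\rho_a)$, with $0\le\rho_a\le t/(2N)$.

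Let $\Lambda=|J_{\cdot\mathcal A}z_{\mathcal A}|_\infty$. Since $\alpha_{\mathcal A}=z_{\mathcal A}-\mu_{\mathcal A}$,

$$|\mu|_\infty\le\frac\Lambda2+\frac t{2\sqrt N}|\mu|_\infty.$$

For large $N$, this gives $|\mu|_\infty\le\Lambda$.

*The sign remains hidden.* Let $\mathbb P_\pm$ be the distribution of $H$ given $\zeta=\pm1$, and let $\mathbb P_0$ be its distribution when $z\sim\mathcal N(0,\mathbb I)$. Under $\mathbb P_0$, each entry of $J_{\cdot\mathcal A}z_{\mathcal A}$ is a martingale with conditionally Gaussian increments of variance at most $1/N$. Hence $\mathbb E_0[\Lambda^2]\le Ct\log N/N$ at every step.

For $0\le\rho\le1/2$, the divergence of $\mathcal N(0,1)$ from $\mathcal N(u,1-\rho)$ is at most $C(u^2+\rho^2)$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le Ct\Big(\frac{t\log N}N+\frac{t^2}{N^2}\Big)=o(1).$$

By Pinsker's inequality, the three distributions are $o(1)$ apart in total variation. Thus $\mathbb E[\zeta\mid H]\to0$ in $L^2$. In addition, the event $\mathcal E=\{\Lambda\le N^{-1/5}\}$ after the last read has probability $1-o(1)$ under $\mathbb P_0$, by Markov's inequality. The same then holds under $\mathbb P_\pm$.

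*Only the sign could help.* Put $\beta=\sqrt{2/\pi}$, and let superscripts $g,h$ denote the two halves of a vector. On $\mathcal E$, every unread $x_j$ satisfies

$$\mathbb E[x_j\mid H,\zeta]=\operatorname{erf}\Big(\mu_j^g\big/\sqrt{2(1-\rho_j^g)}\Big)=\beta\mu_j^g+O(N^{-3/5}).$$

For the at most $t$ coordinates that were read, the error in this approximation is at most $2$. Therefore

$$\mathbb E[(Fx)_i\mid H,\zeta]=\beta(F\mu^g)_i+O\big(N^{-1/10}+t/\sqrt N\big).$$

Orthogonality gives $F\mu^g=\frac\zeta2\alpha^h$. Since $h_i$ was read, $\alpha_i^h=h_i-\mu_i^h$. Thus, on $\mathcal E$,

$$\mathbb E[(Fx)_i\mid H]=\tfrac\beta2\,h_i\,\mathbb E[\zeta\mid H]+o(1).$$

This tends to zero in $L^1$ by Cauchy–Schwarz. The complement of $\mathcal E$ contributes at most $\mathbb P(\mathcal E^c)^{1/2}=o(1)$. ∎

*Proof of Theorem 3.1(a).* We combine two independent instances from Section C.1.

- The first has $O=F$, and its pattern is a Forrelation block. We add two irrelevant standard normal features whose observation signs $\sigma_1,\sigma_2$ are uniform and independent. We generate the block with $\zeta=\sigma_1\sigma_2$.
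- The second has $O=\mathbb I_N$, uniform $x$, and $y=\mathbf 1$.

Let $Y=Y^{(1)}/2+Y^{(2)}$, so that $\mathbb E[Y^2]\le15/16$. Take the largest power of two $N$ with $4N+2\le d$. In any cell, the risk is one quarter of the first risk plus the second. A split in one instance does not affect the other.

In the first instance, the signs $(x,y,\sigma_1,\sigma_2)$ are three-wise independent and uniform. Indeed, given $(\sigma_1,\sigma_2)$, odd moments of $(x,y)$ vanish, and pair correlations are multiples of $\sigma_1\sigma_2$. In both instances, the trivial partition therefore has $\Phi=0$. So $w^0$ is optimal, and (5) measures gains over the static model.

In the first instance, three-wise independence gives $\Phi(x_j)=1/(2N)$, and $\Phi=0$ for every other single split. Such a split gains at most $1/(96N)$. The second instance decomposes into $N$ identical pairs of features, and $\Phi(x_j)=1/N$. Each new read of its $x$ therefore gains a fixed amount between $1/(36N)$ and $1/(12N)$.

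Greedy splitting thus spends its first $N$ levels on these uniform bits. Its total gain is at most

$$\frac{\mathbb E\min(\text{depth},N)}{12N}+\mathbb P(\text{depth}>N)\le\frac{2\log_2L(T)}N.$$

On the other hand, (6) and Cauchy–Schwarz give $\Phi(\zeta)\ge1/(2\pi^2)$. The two-cell partition $\zeta$ gains at least $1/(288\pi^2)>3\cdot10^{-4}$, and the tree that reads $\sigma_1,\sigma_2$ refines it. Coming within $10^{-4}$ forces $\log_2L(T)\ge10^{-4}N$. ∎

*Proof of Theorem 3.1(b).* Let $k=\lfloor\log_2Q\rfloor$, and let $N$ be the largest power of two with $2kN\le d$. Taking $c_0$ small makes $N$ as large as needed. Let $O$ be block diagonal with $k$ copies of $F$, and draw the pattern as $k$ independent Forrelation blocks.

Let $Z$ record, for each block, the sign of $\sum_i\mathbf 1\{y_i=1\}(Fx)_i$, counting zero as positive. This sign correlates with the sum at least as well as $\zeta$ does. Hence (6) and Cauchy–Schwarz give $\Phi(Z)\ge1/(2\pi^2)$.

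Next, we relate leaves to reads. Given the hidden signs, any $s$ of the Gaussian coordinates have covariance between $\mathbb I/2$ and $3\mathbb I/2$. Their density is at most $\pi^{-s/2}e^{-|z|^2/3}$, so each orthant has probability at most $(\sqrt3/2)^s$. A leaf reached by $s$ reads has at most this probability. The leaf has entropy at most $\log L(T)$, so the expected number of reads is at most $7\log L(T)$.

Put $\delta=1/(24\pi^2)$. By Lemma C.1, there is $c_1>0$ such that, for large $N$, the maximum in that lemma is at most $\delta$ whenever the expected number of reads is at most $c_1\sqrt{N/\log N}$.

On each block, the tree acts as a randomized procedure whose seed is the pattern of the other blocks. Suppose that

$$7\log L(T)\le\delta c_1k\sqrt{N/\log N}.$$

Then at most $\delta k$ blocks exceed the read budget. Each of these contributes at most $1/k$ to $\Phi(T)$. By Jensen's inequality, each other block contributes at most $\delta/k$. So $\Phi(T)\le2\delta$, and (5) gives

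$$R(T)-R_Q\ge\frac1{36}\Big(\frac1{2\pi^2}-6\delta\Big)=\frac1{144\pi^2}>10^{-4}.$$

Since $k\sqrt{N/\log N}\ge\frac12\sqrt{dk/\log d}$, the claim follows. ∎

## References

- Aaronson (2010). BQP and the polynomial hierarchy. *STOC*.
- Aaronson and Ambainis (2015). Forrelation: A problem that optimally separates quantum from classical computing. *STOC*.
- Ayme, Boyer, Dieuleveut and Scornet (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
- Ayme, Boyer, Dieuleveut and Scornet (2024). Random features models: A way to study the success of naive imputation. arXiv:2402.03839.
- Bertsimas and Caramanis (2010). Finite adaptability in multistage linear optimization. *IEEE Trans. Automatic Control*.
- Bertsimas, Delarue and Pauphilet (2024). Adaptive optimization for prediction with missing data. arXiv:2402.01543.
- Blanc, Lange and Tan (2020). Provable guarantees for decision tree induction: The agnostic setting. arXiv:2006.00743.
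- Dasgupta, Frost, Moshkovitz and Rashtchian (2020). Explainable $k$-means and $k$-medians clustering. *ICML*.
- Impagliazzo, Moore and Russell (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*
- Kurtz (2024). Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.
- Le Morvan, Prost, Josse, Scornet and Varoquaux (2020). Linear predictor on linearly-generated data with missing values: Non consistency and solutions. *AISTATS*.
- Ma, Wang and Samworth (2025). Deep learning with missing data. arXiv:2504.15388.
- Montanari (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Raghavendra and Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
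- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Stratigakos and Andrianesis (2025). Learning data-driven uncertainty set partitions for robust and adaptive energy forecasting with missing data. arXiv:2503.20410.
- Wang, McTavish, Babbar, Seltzer and Rudin (2026). CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.
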